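# Raising the Privacy Budget of a Numeric Report under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise mechanisms are widely used to collect bounded numbers under local differential privacy (LDP). Their shape is tuned to the privacy budget: `PM-SUB` of Zhao *et al.* uses the shape parameter $t=e^{\epsilon/3}$. We ask what happens when a user who has reported at budget $\epsilon$ raises it to $\epsilon+\Delta$ and sends a better report, with the two reports jointly satisfying $(\epsilon+\Delta)$-LDP. For $\epsilon\ge\ln2$ and $t>1$, one piecewise mechanism can follow another only if $t$ is multiplied by an integer. No other design avoids this obstacle: as $\epsilon\to\infty$, both reports can have optimal worst-case variance if and only if $e^{\Delta/3}$ is an integer. When the budget is raised repeatedly by $\ln 2$, the least possible asymptotic variance inflation is exactly $1.0357\ldots$, and our mechanism `PM-STEP` attains it. When arbitrary raises are allowed, the inflation is at least $3^{1/3}/(2\ln2)>1.0403$, and our mechanism `PM-FLOW` achieves less than $1.0703$. The lower bounds also hold in central differential privacy, relative to the staircase mechanism.

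---

Crowdsourcing services collect numeric readings and gradient coordinates from vehicles and other devices. Under LDP, each user chooses a privacy budget and perturbs the value before uploading it. This choice need not be final. A driver may come to trust a service, or may be paid for a more accurate reading. We call such a raise of the budget a *top-up*.

**Topping up a report.** The simplest top-up spends the extra budget $\Delta$ on an independent report. This is wasteful, because the best achievable variance decays exponentially in the total budget. *Gradual release* [3] instead correlates the new report with the old one. The aim is for each report to be as accurate as if it were the only one.

**Existing LDP mechanisms.** Three designs for an input in $[-1,1]$ are relevant.

- **`Laplace`** can be topped up without changing its output distribution [3]. However, its variance $8/\epsilon^2$ is far from optimal for large $\epsilon$.
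- **Randomized response** can also be topped up [4], [5]. On a fixed grid of outputs, its worst-case variance does not tend to zero.
- **Piecewise mechanisms** have exponentially small variance. Zhao *et al.* [1] embed `PM` of Wang *et al.* [2] in a family with a shape parameter $t$. They obtain `PM-OPT` and `PM-SUB` by retuning $t$ for each $\epsilon$.

**The question.** Does tuning the shape to the present budget spoil the next report? If so, how much must every mechanism lose? Table I summarizes the answers.

**Table I.** Worst-case variances for large budgets.

| Mechanism | Budgets that can follow $\epsilon\ge\ln 2$ | Limit of $e^{2\epsilon/3}\,\mathrm{MaxVar}$ |
|---|---|---|
| `Laplace` | all | $\infty$ |
| `PM` | only $\epsilon+2\ln n$, $n\in\mathbb N$ | $\infty$ |
| `PM-SUB` | only $\epsilon+3\ln n$, $n\in\mathbb N$ | $1.667$ |
| Best single report | not applicable | $1.222$ |
| `PM-STEP` ($k=3$) | steps of $\ln2$ | $1.266$ (optimal) |
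| `PM-FLOW` | all | $1.308$ |

**Contributions.**

- We determine which pairs of piecewise mechanisms can be released one after the other, for all finite budgets of at least $\ln 2$ (Theorem 1).
- Over all mechanisms, we determine which top-ups are asymptotically free (Theorem 2).
- We find the exact price of repeated top-ups by $\ln2$, and bound the price of arbitrary top-ups within three percent (Theorem 3).

**Organization.** Section I gives preliminaries, and Section II reviews related work. Section III states the problem. Section IV presents the mechanisms, and Section V gives the lower bounds and the resulting prices. Section VI concludes. Longer proofs are in the Appendix.

## I. Preliminaries

A mechanism $\mathcal M$ is a Markov kernel with input $x\in[-1,1]$.

**Definition 1.** $\mathcal M$ satisfies $\epsilon$-LDP if $\mathbb P[\mathcal M(x)\in A]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in A]$ for all inputs $x,x'$ and all measurable $A$.

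A real output $Y$ is *unbiased* if $\mathbb E[Y|x]=x$ for every $x$. We write $\mathrm{MaxVar}(\mathcal M)=\sup_x\mathrm{Var}[Y|x]$, and $V^*(\epsilon)$ for its infimum over unbiased $\epsilon$-LDP mechanisms. Throughout, $\lambda=e^\epsilon-1$, $\lambda'=e^{\epsilon'}-1$, and $f^\pm=\max(\pm f,0)$.

The piecewise mechanism $\mathrm{PM}(\epsilon,t)$ of [1] can be described as follows. Put $s=(x+1)/2$ and $w=1/t$. Draw $v\in[0,1+w]$ with density
$$b\left(1/\lambda+\mathbf 1\{s\le v\le s+w\}\right),\tag{1}$$
where $b$ is the normalizing constant. Then output the affine function of $v$ that is unbiased. By [1, Lemma 6],
$$\mathrm{Var}[Y|x]=\frac{t+1}{\lambda}x^2+\frac{(t+e^\epsilon)\big((t+1)^3+\lambda\big)}{3t^2\lambda^2}.\tag{2}$$
`PM` uses $t=e^{\epsilon/2}$, and `PM-SUB` uses $t=e^{\epsilon/3}$.

## II. Related Work

For a single report, Baek *et al.* [9] compute $V^*(\epsilon)$ numerically with certificates. Park *et al.* [10] find it in closed form for $\epsilon\le0.712$. In the central model, the staircase mechanism of Geng and Viswanath [8] is the optimal additive mechanism. For sensitivity one, its variance is $(2^{-2/3}+o(1))e^{-2\epsilon/3}$.

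Koufogiannis *et al.* [3] introduce gradual release and achieve it for Laplace noise. Xiao *et al.* [4] and Pan [5] treat randomized response. Andersson *et al.* [6] cover additive noise families that are ordered by convolution. Wang *et al.* [7] study multi-tier release and show that no additive noise turns the staircase mechanism at budget $2.8$ into the one at budget $1$.

The work closest to our quantitative results is Li's study of multi-resolution quantizers [11], which involves no privacy. For deterministic, asymptotically scale-invariant quantizers, Li shows that nesting inflates the squared error by at least $3/(8\ln^32)$. Cell sizes that are log-uniform over one octave approach this bound. We borrow this size distribution, and our constant $R_\infty$ below is the cube root of Li's.

*Deficiencies of existing results.* The counterexample in [7] concerns one pair of mechanisms and additive post-processing. It does not exclude other mechanisms of equal accuracy. The converse in [11] counts quantizer cells, whereas a randomized mechanism can narrow down its input continuously without having any cells. Our lower bounds cover all such mechanisms. They rest on integrality properties of facility location programs, in the spirit of Kolen's theorem for trees [12]. We prove the properties that we need.

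## III. System Model and Problem Formation

A user holds a fixed value $x$ and reports it at increasing budgets from a set $E\subseteq(0,\infty)$. The server keeps every report.

**Definition 2.** A family $(\mathcal M_\epsilon)_{\epsilon\in E}$ of unbiased mechanisms is *gradual* if the following holds for all $\epsilon_0<\dots<\epsilon_n$ in $E$. Some mechanism outputs $(Y_0,\dots,Y_n)$ so that, for each $j$, the report $Y_j$ is distributed as $\mathcal M_{\epsilon_j}(x)$ and $(Y_0,\dots,Y_j)$ satisfies $\epsilon_j$-LDP.

Protocols with arbitrary messages are included, by taking $Y_j$ to be the server's unbiased estimate after message $j$.

Our constructions have a stronger property: each message is distributed as a post-processing of any message with a larger budget. This implies Definition 2 by a standard argument [3], [6]. Generate the messages backwards by post-processing, so that every prefix is as private as its last message. For fixed $x$ the messages form a Markov chain. The user can therefore sample them forwards, without knowing the future budgets.

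Let $\mathrm{ratio}(\epsilon)=\mathrm{MaxVar}(\mathcal M_\epsilon)/V^*(\epsilon)$. The price of one top-up, and the price of an unbounded set $E$, are
$$\Gamma_1(\Delta)=\liminf_{\epsilon\to\infty}\ \inf\ \max\{\mathrm{ratio}(\epsilon),\mathrm{ratio}(\epsilon+\Delta)\},\qquad \Gamma(E)=\inf\ \limsup_{E\ni\epsilon\to\infty}\mathrm{ratio}(\epsilon).$$
The infima range over gradual families on $\{\epsilon,\epsilon+\Delta\}$ and on $E$, respectively.

## IV. Mechanisms for Gradual Release of a Single Numeric Attribute

### A. Piecewise Mechanisms

**Theorem 1.** *Let $\ln2\le\epsilon<\epsilon'$, $t>1$ and $t'\ge1$. The pair $\mathrm{PM}(\epsilon,t)$, $\mathrm{PM}(\epsilon',t')$ is gradual if and only if $n=t'/t$ is an integer and $\lambda'\ge n\lambda$.*

*Proof.* See Appendix B. ∎

Hence, for $\epsilon\ge\ln2$, `PM-SUB` can be topped up exactly when $\epsilon'-\epsilon=3\ln n$. For `PM` the condition is $\epsilon'-\epsilon=2\ln n$. In particular, neither can be topped up from one integer budget to another.

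### B. `Window` Mechanism

We change the piecewise mechanism in two ways. We apply it to an arcsine of the input, which evens out the variance over $x$. We also add a noisy bit that says which half of the window contains the input.

Let $\varphi\approx1.146$ be the root in $(0,\pi/2)$ of $18\varphi\cot\varphi=9+\frac{\sin2\varphi}{2\varphi}$. Define
$$\bar s=\frac12-\frac{\sin2\varphi}{4\varphi},\qquad d_\epsilon=(3\varphi e^{-\epsilon})^{1/3},\qquad C=\frac{(3\varphi)^{2/3}(1+\bar s)}{3\sin^2\varphi}\approx1.222.$$
Here $\bar s$ is the mean of $\sin^2$ over $[-\varphi,\varphi]$.

> **Algorithm 1: `Window`$(\epsilon,d,\theta)$**, for $0<d<\sqrt6$ and $0\le\theta\le1$.
>
> 1. Set $\xi=\arcsin(x\sin\varphi)$ and $\gamma=\dfrac{\lambda d}{\lambda d+(1+\theta)(\varphi+d)}$.
> 2. With probability $\gamma$, draw $U$ uniformly from $[-d,d]$ and set $V=\xi+U$. In this case, set $S=\operatorname{sgn}U$ with probability $(1+\theta)/2$, and $S=-\operatorname{sgn}U$ otherwise.
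> 3. With the remaining probability, draw $(V,S)$ uniformly from $[-\varphi-d,\varphi+d]\times\{\pm1\}$.
> 4. Send $(V,S)$. The server computes $Y=\dfrac{\sin(V-\theta Sd/2)}{\gamma\kappa\sin\varphi}$, where $\kappa=\mathbb E\cos(U-\theta Sd/2)$ under Step 2.

We call $H=(1+\theta)/d$ the *sharpness* of the mechanism.

**Lemma 1.** *The message of `Window`$(\epsilon,d,\theta)$ satisfies $\epsilon$-LDP. It is a post-processing of the message of `Window`$(\epsilon',d',\theta')$ whenever $H/\lambda\ge H'/\lambda'$ and one of the following holds:*

- *(a) $d=d'$ and $\theta\le\theta'$;*
- *(b) $\theta=\theta'=0$ and $d=nd'$ for an integer $n$;*
- *(c) $\theta=1$, $\theta'=0$ and $d=2d'$.*

**Lemma 2.** *The estimate $Y$ is unbiased. If $d=rd_\epsilon$, then as $\epsilon\to\infty$, uniformly in $x$, $\theta$ and $r\in[1/2,3/2]$,*
$$\frac{\mathrm{Var}[Y|x]}{Ce^{-2\epsilon/3}}=r^2\Big(1-\frac{3\theta^2}4\Big)\frac{\cos^2\xi}{1+\bar s}+\frac{1+\theta}{r}\cdot\frac{\sin^2\xi+\bar s}{1+\bar s}+o(1).\tag{3}$$

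*Proof.* Both lemmas are proved in Appendix A. ∎

The two fractions that involve $\xi$ sum to one. Thus $r=1$ and $\theta=0$ give variance $(C+o(1))e^{-2\epsilon/3}$ at every input.

### C. `PM-STEP` and `PM-FLOW` Mechanisms

Both mechanisms are hybrids. The user draws a public phase $\psi$ once, independently of $x$. At budget $\epsilon$, the user runs `Window` with
$$d=r_0\tau d_\epsilon,\qquad \tau=2^{\{\epsilon/(3\ln2)+\psi\}}\in[1,2),$$
where the braces denote the fractional part. As $\epsilon$ grows, $d$ stays constant, except that it halves whenever $\tau$ returns to $1$.

- **`PM-STEP`** takes $\theta=0$. On the set $E_k=\{3j\ln2/k:j\ge1\}$, it takes $\psi$ uniform on $\{0,\frac1k,\dots,\frac{k-1}k\}$. Its general version takes $\psi$ uniform on $[0,1)$.
- **`PM-FLOW`** takes $\psi$ uniform on $[0,1)$ and $\theta=(\tau^3/4-1)^+$. It thus reveals the next bit gradually before each halving.

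In each case the law of $\tau$ does not depend on the budget. We set $r_0=(J/I)^{1/3}$, where
$$I=\mathbb E\big[\tau^2(1-3\theta^2/4)\big],\qquad J=\mathbb E\big[(1+\theta)/\tau\big].$$
Finally, define
$$R_k=\frac1k\Big(\sum_{i=0}^{k-1}4^{i/k}\Big)^{1/3}\Big(\sum_{i=0}^{k-1}2^{-i/k}\Big)^{2/3},\qquad R_\infty=\lim_{k\to\infty}R_k=\frac{3^{1/3}}{2\ln2}.$$
Numerically, $R_1=1$, $R_2=1.0300\ldots$, $R_3=1.0357\ldots$ and $R_\infty=1.0403\ldots$

**Lemma 3.** *Each of the following families is gradual and has worst-case variance $(R+o(1))Ce^{-2\epsilon/3}$:*

- *`PM-STEP` on $E_k$ for $k\le3$, with $R=R_k$;*
- *general `PM-STEP` on any set whose elements are at least $\ln2$ apart, with $R=R_\infty$;*
- *`PM-FLOW` on $(0,\infty)$, with $R<1.0703$.*

*Proof.* See Appendix C. ∎

**Remark 1.** There is also a guarantee at finite budgets. Round the parameter $e^{\epsilon/3}$ of `PM-SUB` to a power of two within a factor $\sqrt2$. By the argument used for `PM-STEP`, this family is gradual on any set whose elements are at least $\ln2$ apart. Since (2) is a nonnegative combination of $t^{-2},\dots,t^2$, its variance is at most twice that of `PM-SUB`, for every $\epsilon$ and $x$.

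## V. The Price of Raising the Budget

The likelihoods of successive transcripts form a tree. We first reduce the lower bounds to an inequality about such trees.

**Definition 3.** A *likelihood tree* of depth $n$ is a finite rooted tree with all leaves at depth $n$. Each node $z$ has a center $c_z\in\mathbb R$ and a bounded measurable function $\rho_z\ge0$ on $\mathbb R$ with bounded support. The function at an internal node is the sum of those at its children. The *mass* of the tree is $m=\int\rho_{\rm root}$. For $u>0$, set
$$\mathrm{cost}_j(u)=\sum_{z\text{ at depth }j}\Big[4u^2\!\int\rho_z(y)(y-c_z)^2dy+\frac2{3u}\sup\rho_z\Big].$$

The first term measures the error when the input is near the report. The second measures the error that privacy forces when the input is far from the report.

**Lemma 4.** *Fix $1=u_0<\dots<u_n$ and weights $\alpha_j>0$. Suppose that $\sum_j\alpha_j\,\mathrm{cost}_j(u_j)\ge\Lambda m$ for every likelihood tree of depth $n$. Then, along any sequence $\epsilon\to\infty$, any gradual families on the budgets $\epsilon_j=\epsilon+3\ln u_j$ satisfy*
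$$\liminf\ \sum_j\alpha_j\frac{\mathrm{MaxVar}(\mathcal M_{\epsilon_j})}{Ce^{-2\epsilon_j/3}}\ge\Lambda.$$

*Proof.* See Appendix D. ∎

Since $\int(1-4y^2)^+dy=2/3$, every tree has $\mathrm{cost}_0(1)\ge m$. Lemmas 2 and 4 therefore identify the denominator in our prices:
$$V^*(\epsilon)=(C+o(1))e^{-2\epsilon/3}.\tag{4}$$

### A. One Top-Up

**Lemma 5.** *For $u>1$, every likelihood tree of depth one satisfies*
$$\frac{\mathrm{cost}_0(1)+\mathrm{cost}_1(u)}2\ge\Lambda(u)\,m,\qquad \Lambda(u)=\min_{n\ge1}\frac12\Big[\Big(1+\frac{u^2}{n^2}\Big)\Big(1+\frac nu\Big)^2\Big]^{1/3},$$
*where the minimum is over integers.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *For every $\Delta>0$ we have $\Gamma_1(\Delta)\ge\Lambda(e^{\Delta/3})$. Moreover, $\Gamma_1(\Delta)=1$ if and only if $e^{\Delta/3}$ is an integer.*

*Proof.* The inequality follows from Lemmas 4 and 5 and (4). By AM–GM, $(1+r^2)(1+1/r)^2\ge8$, with equality only at $r=1$. Hence $\Lambda(u)>1$ unless $u$ is an integer.

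If $e^{\Delta/3}=n$, use `Window` with $r=1$ and $\theta=0$ at both budgets. Then $d_\epsilon=nd_{\epsilon+\Delta}$ and $\lambda'\ge n^3\lambda$, so Lemma 1(b) applies. Both ratios tend to one by (3) and (4). ∎

### B. Repeated Top-Ups

The next lemma is the main step of the paper. It shows that no way of revealing a number has a lower average cost than repeated halving.

**Lemma 6.** *For each integer $k\ge1$ there is a constant $\beta\ge0$ with the following property. With $u=2^{1/k}$, every likelihood tree of any depth $n$ satisfies*
$$\sum_{j=0}^{n-1}\mathrm{cost}_j(u^j)+\frac{3\beta}2\,\mathrm{cost}_n(u^n)\ge nR_k\,m.$$

*Proof.* See Appendix F. ∎

**Theorem 3.**

1. *$\Gamma(E_k)\ge R_k$ for all $k$, with equality for $k\le3$. In particular, the price of repeated top-ups by $\ln2$ is exactly $R_3$.*
2. *$\Gamma(E)\le R_\infty$ whenever the elements of $E$ are at least $\ln2$ apart.*
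3. *$R_\infty\le\Gamma((0,\infty))<1.0703$.*

*Proof.* Apply Lemmas 4 and 6 with $\alpha_j=1$ for $j<n$ and $\alpha_n=1+3\beta/2$. By (4), we obtain $(n+\alpha_n)\Gamma(E_k)\ge nR_k$. Letting $n\to\infty$ gives $\Gamma(E_k)\ge R_k$. A gradual family on $(0,\infty)$ restricts to one on each $E_k$, so $\Gamma((0,\infty))\ge R_\infty$. The upper bounds follow from Lemma 3 and (4). ∎

### C. Central Differential Privacy

**Corollary 1.** *Let the input range over $\mathbb R$, and require privacy only between inputs at distance at most one. Replace $V^*(\epsilon)$ by the variance of the optimal staircase mechanism. Then the lower bounds of Theorems 2 and 3 remain valid.*

*Proof.* See Appendix D. ∎

Thus no mechanisms, additive or otherwise, can release a real query gradually with staircase accuracy at all budgets.

## VI. Conclusion

Tuning a piecewise mechanism to its budget restricts the budgets that can follow. For large budgets this restriction holds for all optimal mechanisms: the free top-ups are exactly those of size $3\ln n$. A few percent of extra variance removes the restriction, and for steps of $\ln2$ we have found the exact amount.

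We have not determined the exact value of $\Gamma((0,\infty))$, or that of $\Gamma_1(\Delta)$ when it exceeds one. Theorems 2 and 3 are asymptotic, and the optimal prices at small budgets also remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2

Let $T_\xi$ be the law of $(V,S)$ in Step 2. Let $L$ be the product of Lebesgue and counting measure on the message range. The message has law
$$\gamma\Big(T_\xi+\frac H{4\lambda}L\Big).$$
The density of $T_\xi$ with respect to $L$ is at most $H/4$. Hence all likelihood ratios are at most $1+\lambda=e^\epsilon$.

In the three cases of Lemma 1, apply the following map to the primed message.

- (a) Flip $S'$ with probability $(1-\theta/\theta')/2$. Do nothing if $\theta'=0$.
- (b) Add to $V'$ an independent uniform element of $\{(2i-n+1)d':0\le i<n\}$.
- (c) Replace $V'$ by $V'+S'd'$.

Each map sends $T'_\xi$ to $T_\xi$. Each is a mixture of measure-preserving injections into the unprimed range, so it sends $L'$ to a measure at most $L$.

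The processed message therefore has law $\gamma'(T_\xi+\nu)$, where $\nu$ does not depend on $\xi$ and $\nu\le\frac{H'}{4\lambda'}L\le\frac H{4\lambda}L$. The target law equals $\gamma/\gamma'$ times this law, plus the fixed nonnegative measure $\gamma(\frac H{4\lambda}L-\nu)$. Comparing total masses gives $\gamma/\gamma'\le1$. So we keep the processed message with probability $\gamma/\gamma'$, and otherwise sample from the normalized fixed measure. This proves Lemma 1.

For Lemma 2, consider $N=U-\theta Sd/2$ in Step 2. It is symmetric, and its law does not depend on $\xi$. Since $\mathbb E[SU]=\theta d/2$,
$$\eta:=\mathbb EN^2=\frac{d^2}3\Big(1-\frac{3\theta^2}4\Big).$$
Thus $\kappa\ge1-d^2/6>0$ and $\mathbb E\sin(\xi+N)=\kappa\sin\xi$. In Step 3, the variable $V-\theta Sd/2$ is symmetric. Hence $\mathbb E[Y|x]=x$.

Now let $d=rd_\epsilon$. Then
$$\delta:=1-\gamma=(1+o(1))\frac{(1+\theta)d_\epsilon^2}{3r},\qquad \kappa=1-\frac\eta2+O(d^4).$$
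The mean of $\sin^2(V-\theta Sd/2)$ is $\sin^2\xi+\eta\cos2\xi+O(d^4)$ in Step 2, and $\bar s+O(d)$ in Step 3. Therefore
$$\sin^2\varphi\cdot\mathbb E[Y^2|x]=\sin^2\xi+\eta\cos^2\xi+\delta(\sin^2\xi+\bar s)+o(d^2).$$
Subtracting $x^2\sin^2\varphi=\sin^2\xi$ gives (3). ∎

### B. Proof of Theorem 1

If `Window`$(\epsilon,\varphi/t,0)$ is run with $\xi=\varphi x$, then $V$ is a rescaled output of $\mathrm{PM}(\epsilon,t)$ and $S$ is an independent coin. Sufficiency therefore follows from Lemma 1(b).

For necessity, let the joint report $(v,v')$ satisfy $\epsilon'$-LDP and have marginals of the form (1). Fix an open interval $A\subset(w,1)$ of length $\delta<\min(w,w')$. Let $k_s(v')$ be the conditional probability that $v\in A$, given $v'$ and the input $s$.

Suppose that the density of $v'$ takes its high value under $s$ and its low value under $\tilde s$. The ratio of these values is already $e^{\epsilon'}$. Privacy then forces both $k_s\le k_{\tilde s}$ and $1-k_s\le1-k_{\tilde s}$ at almost every such $v'$. So $k_s=k_{\tilde s}$ there.

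Because $w'\le1$, for almost every $v'$ both density values occur among rational inputs. Hence $k_s$ equals a single function $k$ almost everywhere, for all rational $s$. Put $g=b'k/b\ge0$. Computing $\mathbb P[v\in A]$ in two ways gives
$$\frac\delta\lambda+\big|A\cap[s,s+w]\big|=\frac1{\lambda'}\int_0^{1+w'}g+\int_s^{s+w'}g.\tag{5}$$
By continuity, (5) holds for all $s\in[0,1]$. Differentiating, we obtain for almost every $s\in[0,1]$
$$g(s)=g(s+w')+\mathbf 1_A(s)-\mathbf 1_A(s+w).$$

It follows that $g(a)\ge1$ for almost every $a\in A$. This bound passes successively to the points $a-jw'\ge0$, for $j=1,2,\dots$, as long as $a-jw'+w\notin A$.

Suppose that $w$ is not a multiple of $w'$. Choose $\delta$ smaller than the distance from $w$ to the nearest multiple. Then the bound reaches $[0,w')$, so $\int_0^{w'}g\ge\delta$. Taking $s=0$ in (5) gives $\delta/\lambda>\delta$, which contradicts $\lambda\ge1$.

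Hence $w=nw'$ for an integer $n$. The bound then holds on the $n$ disjoint intervals $A-jw'$, $0\le j<n$. Taking $s=0$ in (5) gives $\delta/\lambda\ge n\delta/\lambda'$. ∎

### C. Proof of Lemma 3

Fix $\psi$. In `PM-STEP`, a raise by $\Delta\ge\ln2$ divides $d$ by an integer $n$ with
$$n\le2^{\lceil\Delta/(3\ln2)\rceil}\le e^\Delta\le\lambda'/\lambda.$$
So Lemma 1(b) applies.

In `PM-FLOW`, $H$ is continuous in $\epsilon$, because $\theta\to1$ just before each halving. It is constant while $\theta=0$, and proportional to $e^\epsilon$ while $\theta>0$. Thus $H/\lambda$ is nonincreasing. We apply Lemma 1(a) between halvings and Lemma 1(c) at each halving.

For `PM-STEP` on $E_k$, the quantities $I$ and $J$ are the two sums in $R_k$, each divided by $k$. For general `PM-STEP`, $I=3/(2\ln2)$ and $J=1/(2\ln2)$. For `PM-FLOW`, integration against $d\tau/(\tau\ln2)$ gives
$$I=\frac{9/10+27\cdot2^{4/3}/160}{\ln2},\qquad J=\frac{3(1-2^{-2/3})}{2\ln2}.$$

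In every case $r=r_0\tau\in[1/2,3/2]$, so $d<\sqrt6$. Each phase gives an unbiased estimate, so the variance is obtained by averaging (3) over $\psi$. The two averaged coefficients are $r_0^2I$ and $J/r_0$, and both equal $(IJ^2)^{1/3}$. In the three cases this value is $R_k$, $R_\infty$ and $1.07027\ldots$ ∎

### D. Proofs of Lemma 4 and Corollary 1

**The prior.** Write $x=a\sin\xi$, where $a=1/\sin\varphi$ and $|\xi|\le\varphi$. Put $\mu=(2-\bar s)/3$. The equation defining $\varphi$ says that $\mu=3\varphi\cot\varphi-1$. Let
$$\pi(\xi)=\frac{\sin^2\xi+\mu}{4\varphi\cos^2\xi}.$$
Then $\int\pi=\big((1+\mu)\tan\varphi-\varphi\big)/(2\varphi)=1$, and $\int\pi\cos^2\xi=(\bar s+\mu)/2=1-\mu$. Consequently
$$\omega(c):=\int\pi(\xi)\,a^2(\sin\xi-\sin c)^2d\xi=a^2(\sin^2c+\mu),\qquad a^2\pi(\xi)\cos^2\xi=\frac{\omega(\xi)}{4\varphi}.\tag{6}$$

**The trees.** We may pass to a subsequence on which the sum in the lemma is bounded. All the variances then tend to zero.

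Clip each $Y_j$ to $[-1,1]$ and round it to a finite grid of mesh at most $e^{-\epsilon}$. This preserves privacy and increases mean squared errors by $O(e^{-\epsilon})$, which is negligible. Write the result as $a\sin c_j$ with $|c_j|\le\varphi$.

A node at depth $j$ is a possible sequence $z=(c_0,\dots,c_j)$. Its center is $c_z=c_j$, and $\ell_z(\xi)$ denotes its probability at input $\xi$. Fix a small $\eta>0$. At each leaf set
$$\rho_z(\xi)=\ell_z(\xi)\,\mathbf 1\{|\xi-c_j|\le\eta\text{ for all }j\},$$
with $\rho_z=0$ outside $[-\varphi,\varphi]$. At the other nodes define $\rho_z$ by summation, so that $\rho_z\le\ell_z$.

This gives one likelihood tree for each value of $c_0$. By Chebyshev's inequality, the sum of the root functions tends to one uniformly on $[-\varphi,\varphi]$.

**The error.** Let $D_j$ be the mean squared error of report $j$ under $\pi$. A node $z$ at depth $j$ contributes $\int\pi\,\ell_z\,a^2(\sin\xi-\sin c_z)^2d\xi$ to $D_j$.

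If $\rho_z\ne0$, then $|c_z-c_0|\le2\eta$. Where $|\xi-c_z|\le\eta$, we use $\ell_z\ge\rho_z$. Elsewhere we use $\ell_z\ge e^{-\epsilon_j}\sup\rho_z$, which follows from privacy. By (6), the contribution is at least
$$(1-O(\eta))\frac{\omega(c_0)}{4\varphi}\Big[\int\rho_z(\xi)(\xi-c_z)^2d\xi+\frac{4d_\epsilon^3}{3u_j^3}\sup\rho_z\Big].\tag{7}$$

Substitute $\xi=2d_\epsilon y$. The bracket becomes $2d_\epsilon^3/u_j^2$ times the term of $z$ in $\mathrm{cost}_j(u_j)$. Applying the hypothesis to each tree gives
$$\sum_j\alpha_ju_j^2D_j\ge(1-O(\eta))\frac{\Lambda d_\epsilon^2}{4\varphi}\sum_{c_0}\omega(c_0)\int\rho_{(c_0)}\,d\xi\ge(1-O(\eta)-o(1))\frac{\Lambda d_\epsilon^2}{4\varphi}\int_{-\varphi}^{\varphi}\omega.$$
Finally,
$$\frac{d_\epsilon^2}{4\varphi}\int_{-\varphi}^{\varphi}\omega=\frac{d_\epsilon^2a^2(1+\bar s)}3=Ce^{-2\epsilon/3}.$$
Since $e^{-2\epsilon_j/3}=e^{-2\epsilon/3}/u_j^2$, letting $\eta\to0$ proves Lemma 4.

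**The central model.** Work directly in $x$, with the uniform prior on $[-L,L]$. Clip the reports to $[-L,L]$, and restrict the leaf functions further to $|x|\le L-2$.

Suppose that $\rho_z\neq0$. Every $x$ with $\eta<|x-c_z|\le1-\eta$ lies in $[-L,L]$ and is within distance one of the whole support of $\rho_z$. So $\ell_z(x)\ge e^{-\epsilon_j}\sup\rho_z$ at these points.

Since $\int_{-1}^1y^2dy=2/3$, bound (7) holds with $\omega/(4\varphi)$ replaced by $1/(2L)$ and $d_\epsilon^3$ replaced by $e^{-\epsilon}/2$. Letting $\eta\to0$ and $L\to\infty$ gives Lemma 4 with $2^{-2/3}$ in place of $C$. This is the staircase constant [8], so Corollary 1 follows from Lemmas 5 and 6. ∎

### E. Proof of Lemma 5

Let $\rho$ be the root function, with $h=\sup\rho>0$. Order the children by their centers $c_i$, and put $h_i=\sup\rho_i$ and $\bar h=\sum_ih_i\ge h$. Let $c(v)$ be the nondecreasing function on $[0,\bar h)$ that takes the values $c_i$ on consecutive intervals of lengths $h_i$.

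Fix $y$. The sum $\sum_i\rho_i(y)(y-c_i)^2$ is the integral of $(y-c(v))^2$ over a subset of $[0,\bar h)$ of measure $\rho(y)$. This integrand is first nonincreasing and then nondecreasing in $v$. Among such subsets, the integral is therefore minimized by a half-open interval. Let $J_y$ be the leftmost minimizing interval.

For $s\in[0,h)$, let $n(s)\ge1$ be the number of points $s,s+h,s+2h,\dots$ in $[0,\bar h)$. Define
$$A_{s,i}=\{y:s+ih\in J_y\},\qquad 0\le i<n(s).$$
For fixed $s$ these sets are disjoint, because $|J_y|\le h$. Let $A_s$ be their union. Then
$$\int_0^hn(s)\,ds=\bar h,\qquad\int_0^h\mathbf 1_{A_s}(y)\,ds=\rho(y),$$
and the total second moment of the children is at least $\int_0^h\sum_i\int_{A_{s,i}}(y-c(s+ih))^2dy\,ds$.

Every measurable set $A$ satisfies $\int_A(y-c)^2dy\ge|A|^3/12$. Convexity gives $\sum_i|A_{s,i}|^3\ge|A_s|^3/n(s)^2$. Hence
$$\mathrm{cost}_0(1)+\mathrm{cost}_1(u)\ge\int_0^h\Big[\frac13\Big(1+\frac{u^2}{n(s)^2}\Big)|A_s|^3+\frac23\Big(1+\frac{n(s)}u\Big)\Big]ds.$$
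By AM–GM, the integrand is at least $2\Lambda(u)|A_s|$. Finally, $\int_0^h|A_s|\,ds=m$. ∎

### F. Proof of Lemma 6

Write $R=R_k$. We may assume that all $\rho_z$ are step functions. Indeed, averaging over a fine grid preserves sums and mass, does not increase suprema, and changes second moments arbitrarily little.

We construct a bounded potential that accounts for the difference between the cost and $Rm$ at each level.

**Step 1: the potential.** For integers $j,T\ge0$, let $Q_T=\sum_{i=0}^{T-1}u^{2i}$ and
$$p_{j,T,c}(y)=\sum_{i=j}^{j+T-1}\big(4u^{2i}(y-c)^2-R\big)=4u^{2j}Q_T(y-c)^2-RT.$$
Then $\int p_{j,T,c}^-=u^{-j}G_T$, where $G_0=0$ and $G_T=\frac23(RT)^{3/2}Q_T^{-1/2}$ for $T\ge1$. For a constant $\beta$ to be chosen, set
$$B_T=\beta u^{-T}+\frac23\sum_{i=0}^{T-1}u^{-i}-G_T.$$
We have $B_0=\beta$. The definition of $R_k$ gives $B_k=\beta/2$. With $g_T=G_{T+1}-G_T/u$,
$$B_{T+1}=B_T/u+\tfrac23-g_T.\tag{8}$$

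Differentiate $\int\big(p_{1,T,0}+\sigma(4y^2-R)\big)^-dy$ in $\sigma$ and integrate over $\sigma\in(0,1]$. This gives
$$g_T=\int_0^1\!\!\int_{I_{T,\sigma}}(R-4y^2)\,dy\,d\sigma,\qquad I_{T,\sigma}=\Big\{y:4y^2<R\,\frac{T+\sigma}{\sigma+u^2Q_T}\Big\}.\tag{9}$$
The fraction in (9) is at most one and decreases with $T$. Hence $g_T$ is nonincreasing. By (8),
$$B_{T+1}-B_T\ge(B_T-B_{T-1})/u\qquad(T\ge1).$$

Choose $\beta$ so that $B_{k+1}=B_k$. This is possible because the difference is a nonconstant affine function of $\beta$. The last inequality shows that $B_T$ is then nonincreasing up to $T=k$ and nondecreasing afterwards. Therefore
$$B_T\ge\beta/2\quad\text{for all }T.\tag{10}$$
Taking $T=0$ shows that $\beta\ge0$.

For a step function $\rho\ge0$, define
$$W_j(\rho)=\inf\sum_i\Big[u^{-j}B_{T_i}\sup\rho_i+\int\rho_i\,p^+_{j,T_i,c_i}\Big].$$
The infimum is over finite decompositions $\rho=\sum_i\rho_i$ into nonnegative step functions, each carrying a *label* $(T_i,c_i)$. The functional $W_j$ is subadditive. Using one piece with $T=0$ gives
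$$0\le W_j(\rho)\le\beta u^{-j}\sup\rho.\tag{11}$$

**Step 2: the infimum is unchanged if we require $\sum_i\sup\rho_i\le\sup\rho$.**

By scaling, take $j=0$, and assume $\rho\ne0$. Fix a decomposition of value $w$, and fix $\eta>0$. Let $F$ consist of all labels $(T,c)$ such that $c$ is a center used in this decomposition and $T$ is at most the largest value used.

Partition the support of $\rho$ into intervals with lengths $\delta_l$ and midpoints $y_1<y_2<\cdots$. Choose them so that, on each interval, every $\rho_i$ is constant and every $p_f^+$ with $f\in F$ varies by at most $\eta$. For $f=(T,c)$, write $B_f=B_T$. Consider the linear program
$$\min\ \sum_f(B_f+\eta)h_f+\sum_{f,l}\delta_l\,\rho_{fl}\,p_f^+(y_l)\quad\text{s.t.}\quad0\le\rho_{fl}\le h_f,\quad\sum_f\rho_{fl}\ge\rho(y_l).$$
Its value is at most $w+O(\eta)$. After the $\rho_{fl}$ are reduced so that they sum to $\rho(y_l)$, an optimal solution gives a decomposition of value at most $w+O(\eta)$. It therefore suffices to show that an optimal solution has $\sum_fh_f\le\sup\rho$.

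Call $f$ *open* if $h_f>0$. Let $v_l\ge0$ be optimal dual prices, per unit length, for the covering constraints. Say that $f$ *gains* $\delta_l\big(v_l-p_f^+(y_l)\big)^+$ at the point $l$. Duality and complementary slackness give three facts.

- The total gain of $f$ is at most $B_f+\eta$, with equality if $f$ is open.
- If $f$ has positive gain at $l$, then $\rho_{fl}=h_f$.
- If $v_l>0$, then $\sum_f\rho_{fl}=\rho(y_l)$.

If all open labels have positive gain at one common point $l$, then $\sum_fh_f=\rho(y_l)\le\sup\rho$, as required. Suppose that there is no such point.

Delete the points with $v_l=0$, which changes no gain, and renumber the rest. At each remaining point, choose an open label $f(l)$ that maximizes $p_f(y_l)$. By our assumption,
$$p_{f(l)}(y_l)\ge v_l>0.$$
So $f(l)$ gains nothing at $l$, and the slope of $p_{f(l)}$ at $y_l$ is nonzero.

These slopes are subgradients of the convex function $\max_{f\text{ open}}p_f$, so they are nondecreasing in $l$. Call $l$ a *left* point if its slope is negative, and a *right* point otherwise. All left points precede all right points.

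*Claim. If $l$ is a right point, then $f(l)$ gains at least $\beta/2+\eta$ at the points before $l$.*

We use downward induction. At the last point, the claim follows from (10), because $f(l)$ is open and gains nothing at $l$.

Now let $l$ and $l+1$ be right points, with labels $f=(T,c)$ and $f'=(T',c')$. The polynomial $p_{f'}-p_f$ is nonpositive at $y_l$ and nonnegative at $y_{l+1}$. So it has a zero $y^*\in[y_l,y_{l+1}]$ at which its derivative is nonnegative. Since $p_f$ is positive and increasing on $[y_l,\infty)$, the two parabolas have a common value $q>0$ and positive slopes at $y^*$.

At height $q$, a parabola with parameter $T\ge1$ has squared slope $16Q_T(q+RT)$, which increases strictly with $T$. Its squared distance from its center is $(q+RT)/(4Q_T)$, which decreases with $T$. Hence $T\le T'$ and $c\le c'<y^*$.

Consider the label $f''=(T,c')\in F$.

- We have $p_{f''}\le p_f$ on $[y^*,\infty)$. So $f''$ gains at least as much as $f$ after $l$.
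- The total gain of $f''$ is at most $B_T+\eta$, which is the total gain of $f$. So $f$ gains at least as much as $f''$ at the points up to $l$.
- We have $p_{f''}^+\le p_{f'}^+$ everywhere, since $Q_T\le Q_{T'}$ and $T/Q_T\ge T'/Q_{T'}$. So $f''$ gains at least as much as $f'$ at the points up to $l$.

By induction, the last amount is at least $\beta/2+\eta$. Since $f$ gains nothing at $l$, the claim follows.

Applying the claim to the first right point gives
$$\sum_{l\text{ left}}\delta_lv_l\ge\beta/2+\eta.$$
If there is no right point, the same bound follows from the total gain of any open label. By reflection, it also holds for the sum over the right points. Thus $\sum_l\delta_lv_l\ge\beta+2\eta$.

However, a label with $T=0$ has total gain $\sum_l\delta_lv_l$, and this is at most $\beta+\eta$. This contradiction completes Step 2.

**Step 3: one level.** We show that, for every center $c_0$,
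$$W_j(\rho)\le W_{j+1}(\rho)+\int\rho(y)\big(4u^{2j}(y-c_0)^2-R\big)dy+\frac23u^{-j}\sup\rho.\tag{12}$$

By scaling, take $j=0$. Put $r(y)=4(y-c_0)^2-R$. Take a decomposition for $W_1(\rho)$ with $\sum_i\sup\rho_i\le\sup\rho$. Consider one piece $\rho_i$, with label $(T,c)$, and let $p=p_{1,T,c}$.

Completing the square gives $p+r\ge p_{0,T+1,c'}$ for some $c'$. Therefore
$$p^+_{0,T+1,c'}\le p^++r+\big[(p+r)^--p^-\big]\le p^++r+\int_0^1r^-\,\mathbf 1\{p+\sigma r<0\}\,d\sigma.$$

Completing the square again shows that $\{p+\sigma r<0\}$ is an interval no longer than $I_{T,\sigma}$. The function $r^-$ is symmetric and decreasing about $c_0$. By (9), the last term above is thus a nonnegative function of $y$ whose integral is at most $g_T$.

Multiply by $\rho_i$, integrate, and use (8). We obtain
$$B_{T+1}\sup\rho_i+\int\rho_i\,p^+_{0,T+1,c'}\le\frac{B_T}u\sup\rho_i+\int\rho_i\,p^++\int\rho_i\,r+\frac23\sup\rho_i.$$
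Summing over the pieces and taking the infimum, which Step 2 permits, proves (12).

**Step 4: summation.** Let $\Phi_j$ be the sum of $W_j(\rho_z)$ over the nodes at depth $j$. Apply (12) at each such node with $c_0=c_z$, and then use the subadditivity of $W_{j+1}$. This gives
$$\Phi_j\le\Phi_{j+1}+\mathrm{cost}_j(u^j)-Rm\qquad(0\le j<n).$$
By (11), we have $\Phi_0\ge0$ and $\Phi_n\le\frac{3\beta}2\mathrm{cost}_n(u^n)$. Summing over $j$ proves the lemma. ∎
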